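\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Distributed Routing Cost Trees Below Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum routing cost trees, which minimize the sum of all pairwise distances, in the CONGEST model. Previous fast algorithms stop at approximation ratio $2$. We show that this is a barrier for deterministic algorithms and that randomization breaks it. Fix $\eps>0$ and let $D_\omega$ be the weighted diameter. Our randomized algorithm has ratio $3/2+\eps$ and takes $\BO(D_\omega+\log n)$ rounds, or near-linear sequential time. On networks excluding a fixed minor, a variation has ratio $1+\eps$. Deterministically, ratio $2+\eps$ is achievable in $\tilde\BO(\sqrt n+D_\omega)$ rounds, while ratio $2-\eps$ requires $\Omega(n/\log n)$ rounds on weighted networks of constant weighted diameter. The same two bounds hold for closeness centrality with $3$ in place of $2$. Finally, general networks admit no fast approximation scheme. Again with constant weights and diameter, randomized algorithms need $\tilde\Omega(n)$ rounds for ratio $10/9-\eps$ and $\tilde\Omega(n^2)$ rounds for ratio $1.001$.
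\end{abstract}

\section{Introduction}

Many networks send all their traffic through one spanning tree. Bridged local area networks do so to avoid loops, and sensor networks do so to aggregate data without counting anything twice. The average delay in such a network is the average distance in the tree. A tree that minimizes it is a \emph{minimum routing cost tree} (MRCT). When only a set $S$ of nodes communicates, one speaks of an $S$-MRCT.

Wong~\cite{Wong} observed in 1980 that a shortest path tree from a central node is a $2$-approximation. Hochuli, Holzer and Wattenhofer~\cite{HHW} turned this into distributed algorithms. Dissler, Holzer and Wattenhofer~\cite{DHW} derived these algorithms, together with approximations of centrality measures, from a framework that runs many aggregations at once. The resulting bounds are ratio $2$ in $\BO(|S|+D_\omega)$ deterministic rounds and ratio $2+\eps$ in $\BO(D_\omega+\log n)$ randomized rounds, where $D_\omega$ is the weighted diameter.

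The sequential problem has an approximation scheme~\cite{WLBCRT}, but that scheme enumerates tuples of nodes and is far too slow to simulate. This leaves open whether a network can beat the factor $2$ quickly, whether it can get arbitrarily close to $1$, and whether it needs randomness. In this paper we answer these three questions.

\subsection{Our Contribution}

Throughout, $\eps>0$ is fixed, and hidden constants may depend on it. Edge weights are positive integers bounded by a polynomial in $n$. Our main result improves the ratio without increasing the asymptotic runtime.

\begin{theorem}\label{thm:main}
Algorithm \textsc{MRCTprofile} computes w.h.p.\ a $(3/2+\eps)$-approximate $S$-MRCT in $\BO(D_\omega+\log n)$ rounds. Sequentially it takes time $\BO(|E|\log^2 n)$.
\end{theorem}

\begin{theorem}\label{thm:minor}
On networks excluding a fixed minor, a variation of \textsc{MRCTprofile} computes w.h.p.\ a $(1+\eps)$-approximate $S$-MRCT within the same bounds.
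\end{theorem}

The algorithm refines closeness centrality. Each node estimates a histogram of its distances to several groups of terminals. The network then searches for a small tree whose nodes have the same histograms as the central nodes of an optimal tree. Each node found is individually as useful as its optimal counterpart, but several of them might serve the same terminals. We prove that the resulting loss is at most the amount by which the optimal tree stretches the average distance. If this amount is large, then a shortest path tree is already better than a $2$-approximation.

For deterministic algorithms we find the exact ratios at which sublinear time becomes possible on weighted networks of small weighted diameter.

\begin{theorem}\label{thm:det}
A $(2+\eps)$-approximate $S$-MRCT can be computed deterministically in $\BO(\sqrt{|S|}\log n+D_\omega\log^2 n)$ rounds. All closeness centralities can be $(3+\eps)$-approximated deterministically in $\BO(\sqrt n\log n+D_\omega\log^2 n)$ rounds.
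\end{theorem}

The next two theorems hold for $S=V$, on networks whose weights and weighted diameter are bounded by a constant depending only on $\eps$.

\begin{theorem}\label{thm:detlow}
Every deterministic algorithm that computes a $(2-\eps)$-approximate MRCT, or $(3-\eps)$-approximates all closeness centralities, needs $\Omega(n/\log n)$ rounds.
\end{theorem}

\begin{theorem}\label{thm:randlow}
Consider randomized MRCT algorithms with success probability at least $2/3$.
\begin{enumerate}
\item[(a)] Ratio $10/9-\eps$ needs $\Omega(n/\log^2 n)$ rounds. On unweighted networks of constant diameter it needs $\Omega(n/\log^3 n)$ rounds.
\item[(b)] Ratio $1.001$ needs $\Omega(n^2/\log^2 n)$ rounds.
\end{enumerate}
\end{theorem}

Part (b) is tight up to logarithmic factors, since one node can collect such a network in $\BO(n^2)$ rounds. We do not determine the best randomized ratio for $\BO(D_\omega+\log n)$ rounds; it lies between $10/9$ and $3/2$. The constant hidden in Theorem~\ref{thm:main} is doubly exponential in a polynomial of $1/\eps$.

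Section~\ref{sec:rand} proves Theorems~\ref{thm:main} and~\ref{thm:minor}. Section~\ref{sec:det} proves Theorem~\ref{thm:det}. Section~\ref{sec:low} proves Theorems~\ref{thm:detlow} and~\ref{thm:randlow}.

\subsection{Related Work}

\paragraph{MRCT}
The scheme of~\cite{WLBCRT} has ratio $1+2/(k+1)$ in time $\BO(n^{2k})$. Wu, Chao and Tang obtain ratio $1.577$ in time $\BO(n^3)$~\cite{WCT1} and ratio $3/2$ in time $\BO(n^4)$~\cite{WCT2}. The idea of attaching all nodes to a small central subtree comes from these papers. Exact algorithms for restricted graph classes are surveyed and extended in~\cite{BFHNR}. In the CONGEST model, the ratio $\BO(\log n)$ of~\cite{KKMPT} preceded~\cite{HHW,DHW}. We know of no earlier algorithm for general graphs with a constant ratio below $2$ in sublinear rounds or in near-linear sequential time. The $\tilde\Omega(\sqrt n)$ bound of~\cite{DasSarma} uses large weights and does not apply when $D_\omega$ is constant.

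\paragraph{Centrality and Sampling}
The sampling method of Eppstein and Wang~\cite{EW}, as implemented in~\cite{DHW}, estimates all average distances up to $\eps D_\omega$ in $\BO(D_\omega+\log n)$ rounds. Theorem~\ref{thm:detlow} thus separates deterministic from randomized time exponentially for both problems. Linearizing a quadratic objective with a sample goes back to~\cite{AKK}. Grouping candidate centers by rounded distances to a few clients is used for $k$-median in~\cite{CGKLL}.

\paragraph{Shortest Paths}
We schedule distance computations with the source detection algorithm of Lenzen and Peleg~\cite{LP}. Our deterministic algorithm uses hitting sets for nearest neighbors as in~\cite{ACIM}, and fixes a random seed bit by bit as in~\cite{CPS}.

\paragraph{Lower Bounds}
Our reductions from set disjointness follow the pattern of~\cite{FHW,CKP}. Random sets and their complements are a standard gadget for covering problems, see e.g.~\cite{Nisan}. The deterministic bound adapts the strong fooling set argument of Chakrabarti and Kale~\cite{CK}.

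\section{Model, Definitions and Problems}

\paragraph{Model:}
The network is a connected undirected graph $G=(V,E,\omega)$ with $n$ nodes. In each synchronous round, $\BO(\log n)$ bits may cross each edge in each direction. Nodes have distinct $\BO(\log n)$-bit IDs. Each knows $n$, a leader, its neighbors and its incident weights. We write $d$ for weighted distance in $G$ and $d_T$ for weighted distance in a tree $T$, and set $D_\omega=\max_{u,v}d(u,v)$. W.h.p.\ means with probability at least $1-1/n$.

Our algorithms replace edges by paths of virtual nodes, which act deterministically and are simulated by the endpoints. Information needs at least $\omega(e)$ steps to cross the path replacing $e$. Hence the bounds also hold when $\omega(e)$ is the transmission time of $e$, as in~\cite{HHW,DHW}.

In $\BO(D_\omega)$ rounds the leader builds a shortest path tree and announces twice its eccentricity, a value $D'\in[D_\omega,2D_\omega]$. Along this tree, $\kappa$ sums, minima or broadcasts take $\BO(\kappa+D_\omega)$ rounds. Subtree counts let us number the nodes of any set consecutively, so the leader can sample from that set. We need the result of~\cite{LP} for sets of sources and include the proof.

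\begin{lemma}\label{lem:detect}
Let $V_1,V_2,\dots$ be polynomially many node sets, where each node knows its memberships. In $\BO(\kappa+D_\omega)$ rounds, each node can learn its $\kappa$ nearest nonempty sets, with ties broken by index. For each of them it learns the distance, the first edge of a shortest path, and an $\BO(\log n)$-bit label held by a nearest member.
\end{lemma}

\begin{proof}
Subdivide into unit edges. For each $i$, a node stores the smallest pair $(\ell,i)$ it knows, starting with $(0,i)$ if it belongs to $V_i$. In each round it sends its lexicographically smallest unsent stored pair to all neighbors. Receiving $(\ell,i)$ yields $(\ell+1,i)$, and labels travel with the pairs. Stored distances are never too small.

Let $(\ell,i)$ be the $j$-th smallest of the correct pairs at $v$. We show by induction on $\ell+j$ that $v$ sends it by round $\ell+j$. If $\ell>0$, the next node on a shortest path to $V_i$ has the correct pair $(\ell-1,i)$. Its rank there is at most $j$ by the triangle inequality, so $v$ receives it before round $\ell+j$. A smaller pair stored at $v$ belongs to a set whose correct pair has rank below $j$ and distance at most $\ell$. By induction that pair is already correct and has been sent.
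\end{proof}

\subsection{Problem Statements}

We are given a set $S\subseteq V$ of at least two \emph{terminals}. We write $\avg_t$ for the average over $t\in S$, and $\mu(Q)=|Q|/|S|$ for the \emph{mass} of $Q\subseteq S$. The \emph{farness} of a node is $F(v)=\avg_t d(t,v)$.

\begin{definition}[$S$-MRCT]
Find a spanning tree $T$ minimizing the normalized routing cost
\[
C(T)=\tfrac12\avg_t\avg_{t'}d_T(t,t')=\sum_{e\in T}\omega(e)\,x_e(1-x_e),
\]
where $x_e$ is the mass of the terminals on one side of $e$. The minimum is $\OPT$, and $T$ is $\rho$-approximate if $C(T)\le\rho\,\OPT$. Each node outputs its incident tree edges.
\end{definition}

A tree spanning only $S$ extends to a spanning tree at no cost, so this is equivalent to the definition in~\cite{HHW,DHW}.

\begin{definition}[Closeness Centrality]
With $S=V$, let $CC(v)=(n-1)/(nF(v))$. In a $\rho$-approximation, each node $v$ outputs a value between $CC(v)/\rho$ and $CC(v)$.
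\end{definition}

\begin{fact}[\cite{Wong}]\label{fact:wong}
A shortest path tree rooted at $v$ has cost at most $F(v)$. Moreover, $\avg_tF(t)\le2\,\OPT$.
\end{fact}

The first claim follows from $x_e(1-x_e)\le x_e$ and the second from $d\le d_T$.

\section{Randomized Approximation}\label{sec:rand}

We first describe candidate solutions in a form that is cheap to evaluate.

\begin{definition}[Backbone]
A backbone consists of a tree $P$ with edge lengths $\ell\ge0$, a list $p_1,\dots,p_k$ of marked nodes (repetitions allowed), and a map $\varphi$ from its nodes to $V$. We require $d(\varphi(p),\varphi(p'))\le\ell(pp')$ for every edge $pp'$. Define
\[
h_P(p)=\frac1k\sum_i d_P(p,p_i),\qquad B_P=\frac1{2k^2}\sum_{i,j}d_P(p_i,p_j).
\]
The value of the backbone is
\[
\val(P,\varphi)=\avg_t\min_{p}\bigl(d(t,\varphi(p))+h_P(p)\bigr)-B_P.
\]
\end{definition}

A one-node backbone mapped to $v$ has value $F(v)$.

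\begin{lemma}\label{lem:round}
Every backbone yields a spanning tree of cost at most $\val(P,\varphi)$.
\end{lemma}

\begin{proof}
Root $P$ at a centroid $p_0$ of the marks, so that the fraction $a_e$ of marks below each edge $e$ is at most $1/2$. Then $B_P=\sum_e a_e(1-a_e)\ell(e)$ and $h_P(p_0)=\sum_e a_e\ell(e)$. Moving down an edge $e$ increases $h_P$ by $(1-2a_e)\ell(e)$. Writing $[p_0,p]$ for the path from $p_0$ to $p$, we get
\begin{equation}\label{eq:val}
\val(P,\varphi)=\sum_e a_e^2\ell(e)+\avg_t\min_p\Bigl(d(t,\varphi(p))+\sum_{e\in[p_0,p]}(1-2a_e)\ell(e)\Bigr).
\end{equation}
For each edge of $P$, choose a shortest path between the images of its endpoints. For a network edge $g$, let $b_g$ be the largest $a_e$ whose path contains $g$, or $0$ if there is none. Let $T'$ be a shortest path tree from $\varphi(p_0)$ under the weights $(1-2b_g)\omega(g)$, and let $d'$ denote distance under these weights. Let $x_g$ be the mass below $g$ in $T'$. Since $x(1-x)\le b^2+(1-2b)x$ for all $x$ and $b$,
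\[
C(T')\le\sum_{g\in T'}\omega(g)\bigl(b_g^2+(1-2b_g)x_g\bigr)\le\sum_g b_g^2\omega(g)+\avg_t d'(t,\varphi(p_0)).
\]
The two terms on the right are bounded by the two terms of~\eqref{eq:val}.
\end{proof}

From now on, our algorithms ignore edges heavier than $D'$. This changes no distance. It also preserves $\OPT$: an optimal tree with all terminals marked is a backbone of value at most $\OPT$ in the remaining graph.

\subsection{Algorithm for Routing Cost Trees}

We prove ratio $3/2+14\eps$; the theorem follows by rescaling $\eps$. Assume that $1/\eps$ is an integer. Fix an odd $k\ge8/\eps^2$ and the constants
\[
q=\frac{16k}{\eps^2},\qquad \nu=2k+q,\qquad \delta=\frac1{12q(2q+1)^k}.
\]
Split every edge into $q$ pieces of equal length. In the rest of this section, nodes include the subdivision points, which are not terminals. A spanning tree of the subdivided graph gives one of $G$ with the same cost: keep the edges all of whose pieces are used.

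\paragraph{Algorithm \textsc{MRCTprofile}.}
All samples are independent and uniform in $S$.
\begin{enumerate}
\item Sample $\Theta(\log n)$ terminals and let $o$ be one of smallest farness. Set $M=F(o)$, $\eta=\eps M$ and $R=q\eta$. Call a node $v$ \emph{eligible} if $d(o,v)\le R$. For such a node put
\[
\Delta_v(t)=d(t,v)-d(t,o)\in[-R,R].
\]
\item Sample $\Theta(\delta^{-2}\log n)$ \emph{test terminals}.
\item Run $\Theta(\eps^{-1}\log n)$ \emph{trials} in parallel, each as follows.
\begin{enumerate}
\item Sample \emph{landmarks} $z_1,\dots,z_k$. Abandon the trial if one of them is not eligible. The \emph{type} of a terminal $t$ is the vector $(\lfloor\Delta_{z_i}(t)/\eta\rfloor)_{i\le k}$. There are at most $(2q+1)^k$ types.
\item The \emph{profile} of an eligible node $v$ consists of the numbers
\[
m_v(\tau,j)=\mu\{t:\ t\text{ has type }\tau\text{ and }\Delta_v(t)\le j\eta\}
\]
for all types $\tau$ and integers $|j|\le q$. Node $v$ estimates each of them by the corresponding fraction of test terminals, and rounds down to a multiple of $\delta$. The resulting table is its \emph{color}.
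\item A \emph{pattern} is a tree with at most $\nu$ nodes, $k$ marks, a color for each node, and edge lengths that are multiples of $\eta/\nu$ in $[0,2\eta]$. A \emph{copy} of it is a color-preserving map $\varphi$ to eligible nodes that makes it a backbone. Find one copy of every pattern that has one.
\end{enumerate}
\item Among the copies found and the one-node backbones at all landmarks, select one of smallest value. Output the tree of Lemma~\ref{lem:round}.
\end{enumerate}

\begin{lemma}\label{lem:time}
\textsc{MRCTprofile} can be implemented in $\BO(D_\omega+\log n)$ rounds, and in sequential time $\BO(|E|\log^2n)$.
\end{lemma}

\begin{proof}
After scaling by $q$, the subdivided graph has integer weights and diameter $\BO(D_\omega)$. By Lemma~\ref{lem:detect}, all nodes learn their distances to the $\BO(\log n)$ sampled terminals. Farness values are sums of these distances. Each test terminal $t$ broadcasts $d(t,o)$ and its types in all trials, which is $\BO(\log n)$ bits. Every node can then compute its colors.

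There are constantly many patterns per trial. Root each of them arbitrarily. For a pattern node $p$, let $V_p$ be the set of network nodes that have the color of $p$ and lie within distance $\ell(pp')$ of $V_{p'}$ for every child $p'$. By induction, $V_p$ is exactly the set of images of $p$ in copies of the subtree rooted at $p$. Each member of $V_p$ stores one such copy as its label, assembled from the labels received for the children. We compute these sets bottom-up for all patterns and trials together. This takes at most $\nu$ calls to Lemma~\ref{lem:detect}, each with $\BO(\log n)$ sets.

The leader collects and broadcasts one copy per pattern and trial. One more call gives the distances to all images, and $\BO(\log n)$ sums give all values. For the selected backbone, constantly many tokens mark the shortest paths in Lemma~\ref{lem:round}. As $k$ is odd, every factor $1-2b_g$ lies in $\{1/k,2/k,\dots,1\}$. After scaling by $k$, the final shortest path tree therefore takes $\BO(D_\omega)$ rounds.

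Sequentially, we run Dijkstra's algorithm $\BO(\log n)$ times on a graph of size $\BO(|E|)$, and spend time $\BO(\log^2n)$ per node on colors.
\end{proof}

We turn to the approximation ratio. By Fact~\ref{fact:wong} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:M}
\OPT\le M\le4\,\OPT.
\end{equation}
The test terminals are independent of $o$ and the landmarks. By Hoeffding's inequality, w.h.p.\ all estimates have error at most $\delta$ before rounding. Nodes $v,v'$ of equal color then satisfy
\begin{equation}\label{eq:color}
|m_v(\tau,j)-m_{v'}(\tau,j)|\le3\delta\qquad\text{for all types $\tau$ and all integers $j$.}
\end{equation}
For $|j|>q$ this is trivial, because the two masses coincide.

Fix an optimal tree $T$, with its edges subdivided. For a trial, let $K$ be the smallest subtree of $T$ containing the landmarks, and let $\omega(K)$ be its total length. We regard edges as line segments, so that $d_T$ is defined for all points of $T$. Put
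\[
h(x)=\frac1k\sum_i d_T(x,z_i),\quad A=\avg_t h(t),\quad B=\frac1{2k^2}\sum_{i,j}d_T(z_i,z_j),\quad \Phi=\frac1k\sum_iF(z_i).
\]
Call the trial \emph{good} if
\[
A-B\le(1+\eps)\OPT,\qquad B\le(1+\eps)\OPT,\qquad d(o,z_1)+\omega(K)\le R.
\]

\begin{lemma}\label{lem:good}
For every choice of $o$, a trial is good with probability at least $\eps/4$.
\end{lemma}

\begin{proof}
Let $x_e$ and $a_e$ be the fractions of terminals and of landmarks on a fixed side of $e\in T$. Then $A=\sum_e\omega(e)(x_e+a_e-2x_ea_e)$ and $B=\sum_e\omega(e)a_e(1-a_e)$. Hence
\[
A-B-\OPT=\sum_e\omega(e)(x_e-a_e)^2.
\]
This quantity is nonnegative and has expectation $\OPT/k$. The expectation of $B$ is $(1-1/k)\OPT$. An edge belongs to $K$ only if it separates $z_1$ from another landmark, which has probability at most $2(k-1)x_e(1-x_e)$. So $d(o,z_1)+\omega(K)$ has expectation at most $M+2(k-1)\OPT\le2kM$. By Markov's inequality, the three conditions fail with probabilities at most $\eps/8$, $1/(1+\eps)\le1-\eps/2$ and $\eps/8$.
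\end{proof}

The next lemma is the property of trees that limits the loss of a copy.

\begin{lemma}\label{lem:two}
Let $Q$ be finite and nonempty. For $t\in Q$ let $g_t(x)=\lambda_t+d_T(c_t,x)$, where $\lambda_t\in\mathbb R$ and $c_t\in K$. There are $t_1,t_2\in Q$, a point $c\in K$ and a number $\lambda$ such that for all $x\in K$,
\[
\max_{t\in Q}g_t(x)=\max\{g_{t_1}(x),g_{t_2}(x)\}=\lambda+d_T(c,x).
\]
\end{lemma}

\begin{proof}
Let $c$ minimize $\max_tg_t$ on $K$, and let $\lambda$ be the minimum. By the triangle inequality, $g_t(x)\le\lambda+d_T(c,x)$ for all $t$. Consider the indices with $g_t(c)=\lambda$. Their points $c_t$ cannot all lie in one component of $K\setminus\{c\}$, since moving slightly into that component would decrease the maximum. So one of them has $c_t=c$, and we take it as both $t_1$ and $t_2$, or two of them, $t_1$ and $t_2$, have their points in different components. For every $x$, the path from $c_{t_1}$ or from $c_{t_2}$ to $x$ contains $c$. The corresponding function equals $\lambda+d_T(c,x)$ at $x$.
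\end{proof}

Fix a good trial. All nodes of $K$ are eligible, so the trial is not abandoned. Every original edge used by $K$ is used entirely, so its pieces have length at most $R/q=\eta$.

Declare the landmarks and the branching nodes of $K$ to be \emph{portals}. Along each remaining path, add a portal at the first node at distance at least $\eta$ from the previous one. There are at most $2k+q=\nu$ portals, and consecutive ones are at most $2\eta$ apart. Thus every point of $K$ is within distance $\eta$ of a portal.

Let $P$ be the tree on the portals, with their colors, with the landmarks as marks, and with lengths rounded up to multiples of $\eta/\nu$. This is a pattern, and the identity is a copy. Hence the algorithm finds some copy $\varphi$ of $P$. On portals we have $d_T\le d_P\le d_T+\eta$. Therefore $B_P\ge B$, $0\le h_P\le2R$, and
\begin{equation}\label{eq:portal}
h_P(p)\le h(c)+2\eta\qquad\text{for every portal $p$ and point $c\in K$ with }d_T(p,c)\le\eta.
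\end{equation}
For a terminal $t$ and a point $x\in K$ define
\[
g_t(x)=d_T(t,x)-d(t,o),\qquad w(t)=\frac1k\sum_ig_t(z_i),\qquad X(t)=\min_p\bigl(\Delta_{\varphi(p)}(t)+h_P(p)\bigr).
\]
The function $g_t$ has the form required in Lemma~\ref{lem:two}, with $c_t$ the point of $K$ nearest to $t$ in $T$. We have $w(t)\ge-R$ and $-R\le X(t)\le3R$. Since $F(o)=M$,
\begin{equation}\label{eq:X}
\avg_tw(t)=A-M,\qquad\val(P,\varphi)\le M+\avg_tX(t)-B.
\end{equation}

\begin{lemma}\label{lem:key}
In a good trial in which~\eqref{eq:color} holds, $\val(P,\varphi)\le2A-B-\Phi+6\eta$.
\end{lemma}

\begin{proof}
Let $f_i(t)=\eta\lfloor\Delta_{z_i}(t)/\eta\rfloor$ and $f(t)=\frac1k\sum_if_i(t)$. These numbers depend only on the type of $t$. Since $d\le d_T$, we have $-R\le f_i(t)\le g_t(z_i)$. Put
\[
Y(t)=2w(t)-f(t)+4\eta\ \ge\ -R.
\]
We compare the distributions of $X$ and $Y$ within each type.

Fix a type $\tau$ and a real number $y$. Let $Q$ be the set of terminals of type $\tau$ with $Y(t)\le y$, and suppose it is nonempty. Take $t_1,t_2,c,\lambda$ from Lemma~\ref{lem:two}. Both $g_{t_1}(z_i)$ and $g_{t_2}(z_i)$ are at least $f_i(t_1)=f_i(t_2)$, so
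\[
\lambda+d_T(c,z_i)=\max\{g_{t_1}(z_i),g_{t_2}(z_i)\}\le g_{t_1}(z_i)+g_{t_2}(z_i)-f_i(t_1).
\]
Averaging over $i$ gives
\begin{equation}\label{eq:ball}
\lambda+h(c)\le\tfrac12\bigl(Y(t_1)+Y(t_2)\bigr)-4\eta\le y-4\eta.
\end{equation}
Choose a portal $p$ with $d_T(p,c)\le\eta$ and an integer $j$ with $\lambda+\eta\le j\eta\le\lambda+2\eta$. Every $t\in Q$ satisfies $\Delta_p(t)\le g_t(p)\le\lambda+\eta\le j\eta$. Hence $m_p(\tau,j)\ge\mu(Q)$, and~\eqref{eq:color} gives $m_{\varphi(p)}(\tau,j)\ge\mu(Q)-3\delta$. By~\eqref{eq:portal} and~\eqref{eq:ball}, every terminal counted in $m_{\varphi(p)}(\tau,j)$ has
\[
X(t)\le j\eta+h_P(p)\le\lambda+h(c)+4\eta\le y.
\]
These terminals need not belong to $Q$; only their mass matters. Summing over the types, we obtain for every $y$
\[
\mu\{X>y\}\le\mu\{Y>y\}+3\delta(2q+1)^k=\mu\{Y>y\}+\frac1{4q}.
\]
Integrating over $y\in[-R,3R]$ yields $\avg_tX(t)\le\avg_tY(t)+\eta$. Finally, $\avg_tf(t)\ge\Phi-M-\eta$, so $\avg_tY(t)\le2A-M-\Phi+5\eta$. Now apply~\eqref{eq:X}.
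\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Runtime:} See Lemma~\ref{lem:time}.

\textbf{Correctness:} W.h.p.\ \eqref{eq:M} and~\eqref{eq:color} hold and, by Lemma~\ref{lem:good}, some trial is good. One of its landmarks gives a backbone of value at most $\Phi$. The selected value is at most the average of $\Phi$ and the bound of Lemma~\ref{lem:key}. This average is
\[
(A-B)+\frac B2+3\eta\le\frac32(1+\eps)\OPT+12\eps\,\OPT\le\Bigl(\frac32+14\eps\Bigr)\OPT.
\]
By Lemma~\ref{lem:round}, the output costs no more.
\end{proof}

\subsection{Minor-Free Variation}

We use two known results. First, in an edge-weighted graph that excludes the complete graph on $s$ nodes as a minor, the family of all balls has VC-dimension at most $s-1$ (\cite{CEV,BT}, see also~\cite[Theorem~1]{LW}). Second, for a family of bounded VC-dimension and a constant $\gamma>0$, a random sample of constant size meets all members of mass at least $\gamma$ with probability at least $1/2$~\cite{HW}.

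\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Call a terminal \emph{near} if $d(t,o)\le qM$. By Markov's inequality, the other terminals have mass at most $1/q$. Near terminals are within distance $J\eta$ of all eligible nodes, where $J=q/\eps+q$. Each trial now samples constantly many additional terminals. The color of $v$ also lists $\lceil d(v,u)/\eta\rceil$ for each near terminal $u$ in this sample.

\textbf{Runtime:} The number of colors per trial is still constant, so Lemma~\ref{lem:time} applies.

\textbf{Correctness:} Subdividing edges creates no complete minor on four or more nodes. So differences of two balls in the subdivided graph have bounded VC-dimension, and so do the sets
\[
\{t\text{ near}:\ d(t,p)\le j\eta<d(t,v)\}.
\]
With probability at least $1/2$, independently of the landmarks, the additional sample meets every such set of mass at least $1/(q\nu(J+1))$. W.h.p.\ this happens in some good trial.

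If $p$ is a portal of this trial and $v=\varphi(p)$, then equality of colors means that the sample meets none of these sets. Take the union over all portals and $0\le j\le J$, and add the terminals that are not near. Outside a set of mass at most $2/q$, we get $d(t,\varphi(p))\le d(t,p)+\eta$ for all portals $p$. For such a terminal, a portal within distance $\eta$ of $c_t$ shows $X(t)\le w(t)+4\eta$ by~\eqref{eq:portal}. The exceptional terminals have $X(t)\le w(t)+4R$. By~\eqref{eq:X} and~\eqref{eq:M},
\[
\val(P,\varphi)\le A-B+4\eta+8R/q=A-B+12\eta\le(1+49\eps)\OPT.
\]
Apply Lemma~\ref{lem:round} and rescale $\eps$.
\end{proof}

\section{Deterministic Approximation}\label{sec:det}

Let $s=|S|$ and $\kappa=\lceil\sqrt s\,\rceil$. Let $S_v$ be the set of the $\kappa$ terminals nearest to $v\in V$, which $v$ learns by Lemma~\ref{lem:detect}.

\begin{lemma}\label{lem:hit}
A set $Z\subseteq S$ of size $\BO(\sqrt s\log n)$ that meets every $S_v$ can be found deterministically in $\BO(D_\omega\log^2n)$ further rounds.
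\end{lemma}

\begin{proof}
Identify the terminals with distinct elements of a field $\mathbb F$ of characteristic two with $s\le|\mathbb F|<2s$. Fix $W\subseteq\mathbb F$ of size $\lceil2|\mathbb F|/\kappa\rceil$. For uniformly random $a\ne0$ and $b$, select the terminals $t$ with $at+b\in W$. At most $|W|=\BO(\sqrt s)$ terminals are selected.

Two distinct terminals are mapped to a uniform pair of distinct elements. Thus the number selected from $S_v$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, $S_v$ is missed with probability at most $1/2$.

The leader fixes the $\BO(\log n)$ bits of $(a,b)$ one at a time. It keeps the conditional expectation of the number of sets still missed from increasing. Each bit requires two sums of locally computable counts. So one phase takes $\BO(D_\omega\log n)$ rounds and at least halves the number of missed sets. Let $Z$ be the union of the selections of $\BO(\log n)$ phases.
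\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\eps\le1/2$. If $\kappa>\eps^2s$, then $s$ is constant and we compute all distances to $S$. This gives ratio $2$ by Fact~\ref{fact:wong}, and exact centralities if $S=V$. Otherwise compute $Z$, all distances to nodes of $Z$, and $F(z)$ for all $z\in Z$. Output a shortest path tree from a node of $Z$ with smallest farness. For centrality, node $v$ uses $\hat F(v)=\min_{z\in Z}(d(v,z)+F(z))$ in place of $F(v)$.

\textbf{Runtime:} Combine Lemmas~\ref{lem:detect} and~\ref{lem:hit}.

\textbf{Correctness:} At most $\kappa\le\eps^2s$ terminals are at distance less than $d(v,Z)$ from $v$. Hence every $Q\subseteq S$ with $|Q|\ge\eps s$ satisfies
\begin{equation}\label{eq:hit}
(1-\eps)\,d(v,Z)\le\frac1{|Q|}\sum_{t\in Q}d(t,v).
\end{equation}
For $Q=S$ we obtain $F(v)\le\hat F(v)\le F(v)+2d(v,Z)\le(3+4\eps)F(v)$.

For the routing cost, root an optimal tree $T$ at a centroid of the terminals. The mass $x_e$ below each edge is then at most $1/2$, so $\sum_e\omega(e)x_e\le2\,\OPT$. Let $F_T(v)=\avg_td_T(t,v)$. Split the terminals, in depth-first order, into consecutive groups of mass between $\eps$ and $4\eps$. Let $c(t)$ be the lowest common ancestor of the group of $t$. Moving up an edge $e$ decreases $F_T$ by $(1-2x_e)\omega(e)$, so
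\[
d_T(t,c(t))+F_T(c(t))=F_T(t)+2\sum_{e\in[t,c(t)]}\omega(e)x_e.
\]
An edge occurs in this sum only if it separates two members of the group of $t$. The terminals below an edge are consecutive, so this happens for at most two groups, of total mass at most $8\eps$. The average of the right side over $t$ is therefore at most $(2+32\eps)\OPT$.

Some group attains at most this average. Let $c$ be its lowest common ancestor. By~\eqref{eq:hit}, the node of $Z$ nearest to $c$ has farness at most $d(c,Z)+F_T(c)\le\frac{2+32\eps}{1-\eps}\OPT$. Apply Fact~\ref{fact:wong} and rescale $\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

Let $L$ be a sufficiently large integer depending on $\eps$, and let $\beta=1/L$. In this section, weights and distances are given in units of $L$, and $\BO(\beta)$ hides only absolute constants. The size parameter $N$ tends to infinity.

Each network has a \emph{root}, \emph{set nodes} and at least $L$ \emph{elements}. Some of these nodes have \emph{twins}, joined to them by \emph{light} edges of length $\beta$, that is, of weight one. We attach the same number of leaves to every element by light edges. We use just enough leaves that all other nodes form at most a $\beta$ fraction of the network. All other edges are \emph{heavy} and have positive integer length.

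Let $a(T)$ be the average distance in $T$ over ordered pairs of elements. The average over all pairs of nodes is at least $(1-2\beta)a(T)$. It is at most $a(T)+\BO(\beta)$ if the diameter of $T$ is bounded by an absolute constant. Comparing with such a tree $T$, every $\rho$-approximate MRCT $T'$ with $\rho\le2$ satisfies
\begin{equation}\label{eq:pad}
a(T')\le\rho\,a(T)+\BO(\beta).
\end{equation}

Given a spanning tree, contract its light edges and root the result at the vertex containing the root. A \emph{set vertex} of this tree is one formed from a set node or its twins. Its \emph{class} consists of the elements contained in its children. For a collection $U$ of at least $L$ elements, let $x_1\ge x_2\ge\cdots$ be the fractions of $U$ in the classes. Call two elements \emph{close} if they are adjacent to a common set vertex in the contracted tree. Distinct close elements lie in one class, or one is the grandparent of the other. So among the ordered pairs from $U$,
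\begin{equation}\label{eq:close}
\text{the fraction that is close or equal is at most }\sum_ix_i^2+\BO(\beta).
\end{equation}

A network is \emph{basic} if, identifying twins with their originals, it has only three kinds of heavy edges: set--element and set--root edges of length $1$, and element--root edges of length $2$. In our basic networks, the root or its twin is joined to every set node and every element. The heavy edges on a path between two elements have even total length. Distinct elements that are not close therefore have tree distance at least $4$. Taking $U$ to be all elements, we get
\begin{equation}\label{eq:basic}
a(T)\ge4-2\sum_ix_i^2-\BO(\beta).
\end{equation}

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:detlow}]
\textbf{Construction:} Let $N$ be a multiple of $L$. We use a basic network with set nodes $v_1,\dots,v_N$, elements $u_1,\dots,u_N$ and $g=2L^2$ players. Player $p$ owns one twin $v_j^p$ of each set node and one twin $u_i^p$ of each element. Its input is a list $(I_1^p,\dots,I_N^p)$ of subsets of $\{1,\dots,N\}$, each of size $\beta N$. The edge $v_j^pu_i^p$ is present exactly when $i\in I_j^p$. Players are not adjacent to one another, each has $2N$ boundary edges, and $n=\Theta(N)$.

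\textbf{Indistinguishable inputs:} Consider a deterministic algorithm with $r$ rounds. Run it on all \emph{diagonal} inputs, in which all players hold the same list. For each player, partition the lists according to the messages on its boundary edges. There are at most $\Gamma=2^{\BO(rN\log n)}$ parts. Parts of density below $1/(2g\Gamma)$ together contain less than a $1/(2g)$ fraction of the lists. Hence there is a list $I$ whose part $\mathcal I_p$ has density at least $1/(2g\Gamma)$ for every $p$.

Now give each player $p$ an arbitrary list from $\mathcal I_p$. By induction on the rounds, player $p$ behaves as in the diagonal run on its own list, and all nodes outside the players behave as in the diagonal run on $I$. Indeed, these two runs agree on the boundary of $p$.

Call an index $j$ \emph{free} for $p$ if the $j$-th entries of the lists in $\mathcal I_p$ include more than an $e^{-\beta^2N/8}$ fraction of all sets of size $\beta N$. The density of $\mathcal I_p$ is at most the product of these fractions over $j$. So only $\BO(L^2r\log n)$ indices are not free for $p$. If $r$ is at most a small enough constant times $n/\log n$, some index $j$ is free for all players.

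We choose the new lists one player at a time. Suppose that at least $\beta N$ elements are not covered by the $j$-th entries chosen so far. By the Chernoff bound for sampling without replacement, a random set of size $\beta N$ contains fewer than $\beta^2N/2$ of them with probability at most $e^{-\beta^2N/8}$. Since $j$ is free, the next player has a list whose $j$-th entry covers at least $\beta^2N/2$ new elements. After $g$ players, at most $\beta N$ elements are uncovered. Call the resulting network \emph{mixed}. No set node can distinguish it from the diagonal network of $I$.

\textbf{Closeness centrality:} The farness of $v_j$ is at least $3-\BO(\beta)$ in the diagonal network and at most $1+\BO(\beta)$ in the mixed one. For large $L$, no single output is a $(3-\eps)$-approximation in both.

\textbf{MRCT:} Before applying the argument above, extend the algorithm by a constant number of rounds. In them, each set node $v_l$ counts the paths $v_l,v_l^p,u_i^p,u_i$ in the output tree. A tree contains at most one such path for each $i$. So in a diagonal network every count is at most $\beta N$, and the mixed network has the same counts.

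It follows that every class of the output $T'$ on the mixed network has size at most $\beta N$. For a set vertex containing $v_l$, the count at $v_l$ bounds the class. Any other set vertex is a single twin and has at most $\beta N$ heavy edges. By~\eqref{eq:basic}, $a(T')\ge4-\BO(\beta)$. But a shortest path tree $T$ from $v_j$ has $a(T)\le2+\BO(\beta)$. For large $L$, this contradicts~\eqref{eq:pad} with $\rho=2-\eps$.
\end{proof}

\subsection{Randomized Algorithms}

There are $m=\Theta(\log N)$ and sets $A_1,\dots,A_N\subseteq\{1,\dots,m\}$ with the following property. Choose any $j\le L$ distinct indices, and for each take $A_i$ or its complement $\bar A_i$. Then the union of the chosen sets has density within $\beta$ of $1-2^{-j}$. Uniformly random sets have this property by Hoeffding's inequality and a union bound.

We reduce from set disjointness, which needs $\Omega(b)$ bits of randomized communication on $b$-bit inputs~\cite{KS}. Alice owns the root, the elements and the leaves. Bob owns one twin of the root and of each element, and attaches his edges to these twins. Only the $\BO(m)$ light edges to the twins cross the cut. The players can thus simulate a round with $\BO(\log^2n)$ bits.

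After the simulation, Alice sends the distances between all pairs of her cut endpoints within her part of the output $T'$. These $\BO(\log^3n)$ bits let Bob compute $a(T')$. By~\eqref{eq:pad}, it remains to exhibit a gap in $a$ between intersecting and disjoint inputs.

\begin{proof}[Proof of Theorem~\ref{thm:randlow}(a)]
\textbf{Construction:} The inputs have $N$ bits and the network is basic. Alice has a set node for each $A_i$, and Bob has one for each $\bar A_i$. A set node is joined to the elements of its set exactly when its owner's $i$-th bit is $1$. Here $n=\Theta(N)$.

\textbf{Intersecting inputs:} Suppose that both $i$-th bits are $1$. Attach all set nodes to the root, and attach every element to $A_i$ or $\bar A_i$. Up to light edges, two distinct elements have distance $2$ if they lie in the same set and $4$ otherwise. This gives a spanning tree of bounded diameter with $a(T)\le3+\BO(\beta)$.

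\textbf{Disjoint inputs:} In any spanning tree, the nonempty classes belong to sets with distinct indices. Put $y_1=1/2+\beta$ and $y_i=2^{-i}$ for $i\ge2$. Then $\sum_{i\le j}x_i\le\sum_{i\le j}y_i$ for every $j$; for $j>L$ the right side is at least $1$. Since the $x_i$ are nonincreasing, summation by parts gives $\sum x_i^2\le\sum x_iy_i$. By Cauchy--Schwarz, $\sum x_i^2\le\sum y_i^2=1/3+\BO(\beta)$. Now~\eqref{eq:basic} yields $a(T)\ge10/3-\BO(\beta)$.

For large $L$, ratio $10/9-\eps$ therefore decides disjointness and needs $\Omega(n/\log^2n)$ rounds.

For the unweighted bound, replace each heavy edge by a path of unit-weight edges before attaching the leaves. For an absent edge, keep the path without its last edge, so that the node set does not depend on the input. A spanning tree of this network induces one of the weighted network with the same distances between elements. Now $n=\Theta(N\log N)$, and the bound becomes $\Omega(n/\log^3n)$.
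\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randlow}(b)]
\textbf{Construction:} The inputs have $N^2$ bits, indexed by pairs $(i,j)$. The elements form two copies $U_1,U_2$ of $\{1,\dots,m\}$. For $i,j\le N$, Alice has the following nodes.
\begin{itemize}
\item An \emph{inner} set node $a_i$, joined with length $1$ to the root and to the elements of $A_i$ in $U_1$.
\item A \emph{port} $\hat a_j$, joined to the root with length $4$. It is joined to $a_i$ with length $1$ exactly when her bit $(i,j)$ is $1$.
\item An \emph{outer} set node $a'_j$, joined to $\hat a_j$ with length $47$ and to the elements of $A_j$ in $U_2$ with length $48$.
\end{itemize}
Bob has nodes $b_i,\hat b_j,b'_j$ defined in the same way from his input and the complementary sets. Again $n=\Theta(N)$. Let $E_{11}$ and $E_{22}$ be the average tree distances within $U_1$ and within $U_2$, and let $E_{12}$ be the average between them. Then $4a(T)=E_{11}+E_{22}+2E_{12}$. We omit additive $\BO(\beta)$ terms below.

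\textbf{Intersecting inputs:} If both bits $(i,j)$ are $1$, take the path through $a'_j,\hat a_j,a_i$, the root, and $b_i,\hat b_j,b'_j$. Attach all elements to its four set nodes, and extend to a spanning tree of bounded diameter. Then $E_{11}=3$, $E_{22}=(96+194)/2=145$ and $E_{12}=(97+99)/2=98$. So $4a(T)=344$.

\textbf{Disjoint inputs:} Let $T$ be any spanning tree. A class contains at most half of $U_1$, and distinct elements of $U_1$ that are not close have distance at least $4$. So $E_{11}\ge3$ by~\eqref{eq:close}. All distances between $U_1$ and $U_2$ are at least $97$.

Let $x_1\ge x_2\ge\cdots$ now refer to $U_2$, and put $\xi=1-x_1-x_2$. Since $x_1\le1/2$ and $x_3\le1/3$, we have $\sum x_i^2\le1/2-\xi/6$. Distinct outer set nodes have distance at least $96$. Distinct elements of $U_2$ therefore have distance $96$ if they are close and at least $192$ otherwise. By~\eqref{eq:close},
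\[
E_{22}\ge144+16\xi.
\]
If the two largest classes do not belong to a pair $a'_j,b'_j$, then $\xi\ge1/4$ and $4a(T)\ge3+148+194=345$.

Otherwise let $\Pi$ be the tree path from $a'_j$ to $b'_j$, and let $|\Pi|$ be the total length of its heavy edges. The sets of these two nodes are disjoint. So if $\Pi$ uses an edge of length $48$, it visits a third outer set node and $|\Pi|\ge192$. If not, it runs from $\hat a_j$ to $\hat b_j$ and crosses the cut at the root or at an element of $U_1$. Thus $|\Pi|\ge98$. We claim that
\begin{equation}\label{eq:path}
\frac1m\sum_{u\in U_1}\bigl(d_T(a'_j,u)+d_T(b'_j,u)\bigr)\ge|\Pi|+\frac2m\sum_{u\in U_1}d_T(u,\Pi)\ge100.5.
\end{equation}
The first inequality holds in every tree. The second is clear if $|\Pi|\ge101$. If $|\Pi|\le100$, all but constantly many elements of $U_1$ have distance at least $1$ from $\Pi$, which settles $|\Pi|\in\{99,100\}$. If $|\Pi|=98$, the path contains exactly two inner set nodes $a_i$ and $b_{i'}$, adjacent to $\hat a_j$ and $\hat b_j$. The inputs are disjoint, so $i\ne i'$. A quarter of $U_1$ then lies outside $A_i\cup\bar A_{i'}$ and has distance at least $2$ from $\Pi$. This gives $98+2\cdot\frac54=100.5$.

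For any node $u$, all but at most one member $u'$ of the class of $a'_j$ satisfy $d_T(u',u)\ge48+d_T(a'_j,u)$. The same holds for $b'_j$. Hence all but $\BO(m)$ pairs with one element in each of the two classes have distance at least $194$, where we previously counted $192$. This gives $E_{22}\ge144+16\xi+4x_1x_2$. Next, take $x_2m$ elements from each of the two classes. By~\eqref{eq:path}, their average distance to $U_1$ is at least $98.25$, so $E_{12}\ge97+2.5x_2$. Using $x_1x_2\ge x_2^2\ge x_2-1/4$ and $x_2\ge1/2-\xi$, we conclude
\[
4a(T)\ge3+(143+16\xi+4x_2)+(194+5x_2)\ge344.5+7\xi.
\]
Since $344.5/344>1.001$, for large $L$ a $1.001$-approximation decides disjointness on $N^2$ bits. It therefore needs $\Omega(n^2/\log^2n)$ rounds.
\end{proof}

\end{document}
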